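# Exact Fair k-Center and k-Medoid Clustering of Stable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair summary of a data set consists of $k$ centers, a prescribed number of which come from each demographic group. Kleindessner, Awasthi and Morgenstern asked which properties of the data let fast algorithms find an optimal fair clustering, and whether their results extend from $k$-center to $k$-medoid. We show that perturbation resilience is such a property for both objectives, for any number of groups, and more generally for any matroid constraint on the centers. For $k$-center, resilience to perturbations by a factor of $2$ suffices, and this is optimal unless NP = RP. Fairness therefore leaves the threshold for exact recovery at $2$, although it raises the threshold for approximation from $2$ to $3$. For $k$-medoid a factor of $1+\sqrt2$ suffices, and for $k$-means a factor of $2.77$. We also give algorithms whose running time is nearly linear in the size of the data set: for $k$-center at the optimal factor $2$, and for $k$-medoid at factor $6$.

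## 1. Introduction

The centers of a clustering are often shown to a user in place of the data. If the data describes people, we may want these centers to represent demographic groups in given numbers. Kleindessner et al. (2019) studied $k$-center under this constraint and gave an approximation algorithm that runs in linear time. They closed by proposing to treat $k$-medoid, and to identify data sets on which an *optimal* fair clustering can be found quickly.

The worst case of fair $k$-center is now understood. A $3$-approximation can be computed in time $O(nk)$ for $n$ points (Jones et al., 2020), and any smaller factor is NP-hard even for two groups (Thejaswi, 2026). Without the constraint the best factor is $2$. This paper asks whether fairness also makes clustering harder when the data has a clear cluster structure.

We use a standard formalization of such structure. An instance is *$\alpha$-perturbation resilient* if its optimal clustering survives every distortion of the distances by a factor of at most $\alpha$ (Bilu & Linial, 2012; Awasthi et al., 2012). Without constraints, $2$-resilient instances can be solved exactly (Angelidakis et al., 2017; Balcan et al., 2020). Two arguments lead to this conclusion, and both run into difficulties under fairness.

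The first is that an $\alpha$-approximation for $k$-center is exact on $\alpha$-resilient instances. For fair $k$-center, worst-case algorithms cannot take this argument below $\alpha=3$. The second builds a tree on the data and cuts it by dynamic programming. Under fairness, the dynamic program must remember how many centers of every group it has used. This takes $2^k$ states when each of $k$ groups supplies one center.

We give algorithms that avoid both difficulties. With $m$ denoting the number of groups, they find the optimal fair clustering in the following cases.

| Objective | Resilience | Constraint | Time | Result |
|---|---|---|---|---|
| $k$-center | $2$ (optimal) | any matroid | polynomial | Theorem 1 |
| $k$-center | $2$ (optimal) | group quotas | $\tilde O(nk^2m^2)$, randomized | Theorem 1 |
| $k$-medoid | $1+\sqrt2$ | any matroid | polynomial | Theorem 2 |
| any sum objective, e.g. $k$-means | $2.77$ | any matroid | polynomial | Theorem 2 |
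| $k$-medoid | $6$ | group quotas | $\tilde O(nkm+k^3m)$, randomized | Theorem 3 |

We assume nothing about the sizes of the clusters or the location of the groups. Only the optimal partition has to be stable. The optimal centers may change under a perturbation, and the quotas couple these changes across clusters. Our main technical result, Lemma 5, controls this coupling. It shows that one weighted matroid intersection identifies a set that cannot be an optimal cluster, which lets us dispense with the dynamic program.

**Outline of the paper.** Section 2 defines the problems. Section 3 describes the algorithms and sketches why they work, and Appendix A contains complete proofs. Section 4 covers related work, and Section 5 discusses what remains open.

**Notation.** We write $d(p,X)=\min_{x\in X}d(p,x)$, with $d(p,\emptyset)=\infty$, and $t_+=\max\{t,0\}$. For a weight function $w$, we set $w(X)=\sum_{x\in X}w(x)$. The symbol $\tilde O$ hides logarithmic factors.

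## 2. Definition of Fair Clustering and Perturbation Resilience

Let $d$ be a metric on a set $S$ of $n$ points that can be evaluated in constant time. We are given a partition of $S$ into groups $S_1,\dots,S_m$ and quotas $k_i\le|S_i|$ with $\sum_i k_i=k<n$. A set $C\subseteq S$ is *fair* if $|C\cap S_i|=k_i$ for all $i$. Prespecified centers can be modeled as a group whose quota equals its size. Groups with quota zero can be merged, so we assume $m\le k+1$.

Fair sets are the bases of a partition matroid. In our polynomial-time results, the fair sets may be the bases of any matroid of rank $k$ on $S$, given by an independence oracle.

The *fair $k$-center problem* is to minimize $\max_{p\in S}d(p,C)$ over fair sets $C$. We denote its optimal value by $r^*$. A *sum objective* has the form
$$\sum_{p\in S}\varphi_p\big(d(p,C)\big),$$
where each $\varphi_p$ is strictly increasing, can be evaluated efficiently, and satisfies $\varphi_p(0)=0$. The choice $\varphi_p(t)=t$ gives $k$-medoid, also called $k$-median. The choice $\varphi_p(t)=t^2$ gives $k$-means with centers in $S$.

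An *$\alpha$-perturbation* is any function $d':S\times S\to\mathbb R_{\ge0}$ with $d\le d'\le\alpha d$. As in Awasthi et al. (2012) and Balcan & Liang (2016), no further condition is imposed. In particular, $d'$ need not be symmetric, and we read $d'(p,c)$ as the distance of the point $p$ to the center $c$.

A set $C$ *induces* a partition under $d'$ if it has exactly one point in each part, and every point is strictly closer under $d'$ to the center in its own part than to any other center.

**Definition.** An instance is *$\alpha$-resilient* if there is a partition $\mathcal P^*$ such that, for every $\alpha$-perturbation $d'$, every fair set that is optimal under $d'$ induces $\mathcal P^*$ under $d'$. It is *metrically $\alpha$-resilient* if this holds for those $d'$ that are metrics.

From now on, a *cluster* means a part of $\mathcal P^*$. Once $\mathcal P^*$ is known, optimal centers are easy to find. We compute the cost of each point as the center of its cluster and choose one point per cluster by weighted, or bottleneck, matroid intersection. Computing these costs takes quadratic time, so our near-linear algorithms instead return $\mathcal P^*$ and a fair set that induces it.

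The usual geometric consequences of resilience remain valid under constraints. Put
$$\gamma=\frac{\alpha^2+1}{(\alpha-1)^2}.$$

**Lemma 1.** *Let the instance be $\alpha$-resilient, with $\alpha>1$. There is a fair set $C^*$ with one point in each cluster such that, writing $c^*(p)$ for its point in the cluster of $p$,*
$$\alpha\,d(p,c^*(p))<d(p,b)\qquad\text{for all } p\in S,\ b\in C^*\setminus\{c^*(p)\}.\tag{1}$$
*For $k$-center, metric resilience suffices and $C^*$ can be any optimal solution. If $p$ and $x$ lie in one cluster and $q$ lies in another, then*
$$d(p,c^*(p))<\frac{d(p,q)}{\alpha-1},\tag{2}$$
$$d(p,x)<(\gamma-1)\,d(p,q)\qquad\text{and}\qquad d(q,x)<\gamma\,d(p,q).\tag{3}$$

## 3. Exact Algorithms for Resilient Instances

### 3.1. Fair k-Center at the Optimal Threshold

The following observation is due to Balcan et al. (2020) in the unconstrained case.

**Lemma 2.** *In a metrically $2$-resilient instance of fair $k$-center, every fair set of cost at most $2r^*$ induces $\mathcal P^*$ under $d$.*

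We therefore have to beat the worst-case factor $3$ on resilient instances. That factor arises when an algorithm picks a point $p$, called a pivot, and replaces it by a point $a$ of a suitable group with $d(p,a)\le r^*$. The point $a$ can be at distance $2r^*$ from $c^*(p)$. We need to exclude such choices without knowing $c^*(p)$.

Fix a radius $r$ and a pivot $p$. We say that $b\in S$ *refutes* $a\in S$ if
$$d(p,b)\le d(p,a)\qquad\text{and}\qquad d(a,b)>r.$$
Let $F(p)$ be the set of unrefuted points within distance $r$ of $p$.

> **Algorithm 1:** Fair $k$-center for a given radius $r$
>
> 1. Set $P=\emptyset$ and $C=\emptyset$.
> 2. While some $z\in S$ has $d(z,C)>2r$:
>    - If $|P|=k$, fail. Otherwise add $z$ to $P$ and compute $F(z)$.
>    - Choose $a_p\in F(p)$ for every $p\in P$ so that, for each $i$, at most $k_i$ pivots choose from $S_i$. Fail if this is impossible.
>    - Set $C=\{a_p:p\in P\}$.
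> 3. Extend $C$ to a fair set and return it.

The choice in Step 2 is a bipartite matching problem. For a general matroid, we instead require the $a_p$ to be distinct and to form an independent set, which is a matroid intersection problem.

**Theorem 1.** *Consider a metrically $2$-resilient instance of fair $k$-center.*

*(a) For any matroid constraint, $\mathcal P^*$ and an optimal set of centers can be computed in deterministic polynomial time.*

*(b) Suppose that the constraint is given by group quotas and that the distances are integers of size at most $\Delta$. Then $\mathcal P^*$ and a fair set that induces it can be computed with probability at least $1-1/n$, in expected time $O(nk^2m^2\operatorname{polylog}(n\Delta))$.*

*Proof sketch.* Let $r\ge r^*$. By (2), no point refutes $c^*(p)$, while $c^*(p)$ refutes every point at distance more than $r$ from it. Hence every member of $F(p)$ covers the whole cluster of $p$ within $2r$. Each new pivot then comes from a new cluster, and the algorithm cannot fail. For (b), it is enough to remove the points refuted by the single unknown point $c^*(p)$. We prune a random sample until no single point refutes more than a small fraction of it, and then pick a random survivor. ∎

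The constant $2$ is optimal. Already for $m=1$, no polynomial-time algorithm solves all $(2-\varepsilon)$-resilient instances unless NP = RP (Balcan et al., 2020).

One need not know in advance whether the input is resilient. Returning the better of our solution and that of Jones et al. (2020) keeps the factor $3$ on all inputs and, by Lemma 2, remains exact on resilient ones.

### 3.2. Fair k-Medoid with an Arbitrary Number of Groups

For sum objectives, a good approximation may misplace an entire cluster of small cost, so we need a different approach. We start from a known hierarchy of candidate clusters.

**Lemma 3** (Balcan & Liang, 2016). *If (1) holds with $\alpha\ge1+\sqrt2$, one can compute in polynomial time a binary tree of subsets of $S$, with root $S$ and the singletons as leaves, in which every cluster is a node.*

We maintain a partition $\mathcal B$ of $S$ into nodes of this tree, called *blocks*, each contained in a cluster. Let $V_x$ denote the block containing $x$. If we can identify a block that is not a cluster, then its parent is still contained in a cluster, and we may merge the blocks inside that parent.

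Call a set $V$ *narrow* if $d(q,x)\le\gamma\,d(q,V)$ for all $x\in V$ and $q\notin V$. Clusters are narrow by (3), so a block that is not narrow is not a cluster. When all blocks are narrow, we let them compete for centers. Define
$$g(p,x)=\Big(\varphi_p\big(d(p,x)\big)-\varphi_p\big(\alpha\,d(p,V_x)\big)\Big)_+,\qquad \kappa(x)=\sum_{p\in S}g(p,x),$$
$$\pi(V)=\sum_{p\in V}\varphi_p\big(\alpha\,d(p,S\setminus V)\big),\qquad w(x)=\pi(V_x)-\kappa(x).$$

Here $\pi(V)$ estimates the cost of leaving $V$ without a center. The term $\kappa(x)$ charges $x$ in full for the points of its own block. For any other point, it charges only the part that an $\alpha$-perturbation cannot equalize among the candidates in $V_x$.

A *selection* is an independent set with at most one point in each block. A selection of maximum weight can be found by weighted matroid intersection.

> **Algorithm 2:** Fair clustering for sum objectives
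>
> 1. Compute the tree of Lemma 3, and let $\mathcal B$ be its set of leaves.
> 2. While $|\mathcal B|>k$:
>    - If some block is not narrow, call it $V$.
>    - Otherwise compute a selection $I$ that maximizes $w(I)$, and let $V$ be any block that $I$ misses.
>    - Replace all blocks contained in the parent of $V$ by that parent.
> 3. Return $\mathcal B$.

A missed block exists because $|I|\le k<|\mathcal B|$. The analysis uses the following exchange property.

**Lemma 4.** *Let $w:S\to\mathbb R$ be arbitrary, let $I$ be a selection of maximum weight, and let $C$ be any selection. Suppose that a block $V_0$ meets $C$ but not $I$. Then there is a selection $D\subseteq C\cup I$ with $w(D)\ge w(C)$ that misses $V_0$, meets every other block that $C$ meets, and meets at most one further block.*

**Lemma 5.** *Let the instance be $\alpha$-resilient, where either*

*(i) $\alpha=1+\sqrt2$ and every $\varphi_p$ is linear, or*

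*(ii) $\alpha=2.77$ and the sum objective is arbitrary.*

*Suppose that $|\mathcal B|>k$ and that every block is narrow and contained in a cluster. Then no block missed by a selection of maximum weight is a cluster.*

*Proof sketch.* Suppose that $I$ misses a block $V_0$ that is a cluster. From $I$ we construct a perturbation, and we let $C$ be optimal under it. Lemma 4 turns $C$ into a set $D$ by removing the center of $V_0$, moving other centers within their blocks, and opening at most one new center. The perturbation is chosen so that these changes cost at most $w(C)-w(D)\le0$ in total. Thus $D$ is no worse than $C$ although it has no center in $V_0$, which contradicts resilience. ∎

**Theorem 2.** *For any matroid constraint, $\mathcal P^*$ and an optimal set of centers can be computed in deterministic polynomial time for*

*(a) $(1+\sqrt2)$-resilient instances of $k$-medoid, also with positive weights on the points, and*

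*(b) $2.77$-resilient instances of any sum objective.*

### 3.3. Fair k-Medoid in Near-linear Time

Algorithm 2 reads all distances. With $\alpha=6$, both the tree and the weights can be replaced by cheaper versions.

We build the tree from the top. Every node has a budget, and the root $S$ has budget $k$. A node $U$ is a leaf if $|U|=1$ or its budget is $1$. Otherwise, let $h$ be its budget, set $R=U$, and remove pieces from $R$ as follows. Pick any $u\in R$, and remove the largest set of the form $V=\{x\in U:d(u,x)\le\rho\}$, with $\rho\ge0$, such that
$$V\subseteq R,\qquad V\ne U,\qquad s_V:=d(u,U\setminus V)>2\rho.$$
The set $\{u\}$ always qualifies. If $R$ is exhausted after $j\le h$ pieces, these become the children of $U$, each with budget $h-j+1$. Otherwise we stop after $h$ pieces and make $U$ a leaf.

For a node $V$ other than the root, write $\sigma_V(x)=\sum_{p\in V}d(p,x)$. Draw $O(\log n)$ uniform points from $V$, and let $o_V$ be the one with the smallest value of $\sigma_V$. For a block $V$ and $x\in V$, we now use
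$$\kappa(x)=\sigma_V(o_V)+|V|\,d(o_V,x),\qquad \pi(V)=3|V|\,s_V,\qquad w(x)=\pi(V)-\kappa(x).$$

> **Algorithm 3:** Fair $k$-medoid in near-linear time
>
> 1. Build the tree above, and let $\mathcal B$ be its set of leaves.
> 2. While $|\mathcal B|>k$:
>    - Choose any $\min\{2k,|\mathcal B|\}$ blocks, and compute a selection $I$ of maximum weight within them.
>    - For each chosen block that $I$ misses and that is still in $\mathcal B$, replace all blocks contained in its parent by that parent.
> 3. Return $\mathcal B$ and a fair set with one point in each block.

**Theorem 3.** *On a $6$-resilient instance of $k$-medoid with group quotas, Algorithm 3 returns $\mathcal P^*$ and a fair set that induces it, with probability at least $1-1/n$. Its running time is $O\big((nk+k^3)(m+\log n)\big)$.*

## 4. Related Work

**Fair centers.** Chen et al. (2016) gave a $3$-approximation for $k$-center under a matroid constraint. Kleindessner et al. (2019) introduced the application to fair summarization and the goal of linear running time, and Jones et al. (2020) obtained factor $3$ in time $O(nk)$. Algorithm 1 follows Chen et al. and Jones et al. in matching pivots to nearby centers. Its new ingredient is the refutation test. For $k$-medoid under a matroid constraint, Krishnaswamy et al. (2018) give a $(7.081+\varepsilon)$-approximation. All of these are worst-case guarantees. We know of no earlier exact algorithm for resilient instances with quotas or matroid constraints on the centers.

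**Perturbation resilience.** The notion is due to Bilu & Linial (2012). For unconstrained center-based objectives, the sufficient factor was lowered from $3$ (Awasthi et al., 2012) to $1+\sqrt2$ (Balcan & Liang, 2016) and then to $2$ (Angelidakis et al., 2017). The last paper also introduced metric resilience. Balcan et al. (2020) determined the threshold for $k$-center, and Chekuri & Gupta (2018) treated linear programming relaxations and outliers. Agarwal et al. (2020) obtained near-linear running times in Euclidean spaces of fixed dimension.

For a *fixed* number of groups, one can add the group counts to the dynamic program of Angelidakis et al. That approach reads all distances and takes time exponential in $m$. Our contribution is to remove the exponential dependence and, in Theorems 1(b) and 3, the quadratic dependence on $n$.

**Borrowed tools.** Lemma 1 adapts arguments of Awasthi et al. and Angelidakis et al. Lemmas 2 and 3 are credited above, and we include their proofs to confirm that constraints do not affect them. Lemma 4 is an instance of the exchange property of valuated matroids (see Murota, 2003), which we derive from the weight-splitting theorem of Frank (1981). Estimating a medoid by sampling is standard (see Indyk, 1999).

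## 5. Discussion

We have shown that an optimal fair clustering can be found efficiently whenever it is stable under perturbations by a small constant factor, regardless of the number of groups. For $k$-center we determined the optimal constant, and it equals the constant for the unconstrained problem.

For $k$-medoid we do not claim that $1+\sqrt2$ is optimal, and we do not know whether $2$ suffices when the number of groups is unbounded. Our proofs for sum objectives use perturbations that are not metrics, so they do not cover the weaker assumption of metric resilience. It is also open whether Theorem 1 can be achieved in time $\tilde O(nk)$. Finally, our results are theoretical, and we have not examined how resilient real data sets are under quotas.

## Appendix A. Proofs

### Proof of Lemma 1

For a sum objective, multiply all distances within clusters by $\alpha$ and keep all other distances. Let $C^*$ be optimal under this perturbation. It induces $\mathcal P^*$ under the perturbation, which is exactly (1).

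For $k$-center, scaling all distances does not affect optimality, so we may use metrics $d'$ with $d/\alpha\le d'\le d$. Let $C^*$ be optimal under $d$. Suppose that (1) fails for $p$ and $b$, and put $a=c^*(p)$ and $\rho=d(p,a)$. Then $0<d(p,b)\le\alpha\rho$.

Add an edge of length $\rho$ between $p$ and $b$, and let $d'$ be the resulting shortest-path metric. It satisfies $d/\alpha\le d'\le d$. If $u,v$ lie in one cluster with center $c$, then
$$d(u,p)+\rho+d(b,v)\ge d(u,a)+d(v,b)\ge d(u,c)+d(v,c)\ge d(u,v).$$
Hence no distance within a cluster changes. An optimal set under $d'$ induces $\mathcal P^*$, so its cost is at least $r^*$. Therefore $C^*$ is optimal under $d'$ as well. But $d'(p,b)\le\rho=d'(p,a)$, so $C^*$ does not induce $\mathcal P^*$ under $d'$, a contradiction.

To prove (2) and (3), put $a=c^*(p)$, $b=c^*(q)$, $t=d(p,q)$ and $M=\max\{d(p,a),d(q,b)\}$. By (1) and the triangle inequality, $\alpha M<t+M$. This proves (2) and gives $d(a,b)<t(\alpha+1)/(\alpha-1)$. Moreover, $\alpha\,d(x,a)<d(x,b)\le d(x,a)+d(a,b)$. Thus
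$$d(p,x)\le d(p,a)+d(a,x)<\frac{t}{\alpha-1}+\frac{(\alpha+1)t}{(\alpha-1)^2}=(\gamma-1)t.$$
The second part of (3) follows from the triangle inequality. ∎

### Proof of Lemma 2

Let $f(t)=\max\{\min\{t,r^*\},\,t/2\}$. This function is nondecreasing and $f(t)/t$ is nonincreasing, so $f$ is subadditive. Hence $d'=2f\circ d$ is a metric with $d\le d'\le2d$.

A set of cost $t$ under $d$ has cost $2f(t)$ under $d'$, and $f$ is constant on $[r^*,2r^*]$. Every fair set of cost at most $2r^*$ is therefore optimal under $d'$ and induces $\mathcal P^*$ under $d'$. Since $f$ is nondecreasing, it also induces $\mathcal P^*$ under $d$. ∎

### Proof of Theorem 1

Let $r\ge r^*$, let $p$ be a pivot, and put $c=c^*(p)$. By (2) with $\alpha=2$, every point outside the cluster of $p$ is strictly farther from $p$ than $c$ is. This has two consequences.

- **(R1)** No point refutes $c$. Indeed, if $d(p,b)\le d(p,c)$, then $b$ lies in the cluster, so $d(b,c)\le r^*\le r$.
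- **(R2)** If $d(a,c)>r$, then $c$ refutes $a$. Indeed, $a$ lies outside the cluster, so $d(p,c)<d(p,a)$.

Call a set $F(p)$ *good* if all its points are within distance $r$ of $c^*(p)$ and it contains a point from the group of $c^*(p)$.

We claim that Algorithm 1 does not fail if all its sets are good. In that case, each $a_p$ is within $r+r^*\le2r$ of every point in the cluster of $p$. Each new pivot therefore lies in a cluster that contains no earlier pivot. So there are at most $k$ pivots, and their centers $c^*(p)$ are distinct. Letting each pivot $p$ choose from the group of $c^*(p)$ respects the quotas, which proves the claim.

**Part (a).** By (R1) and (R2), the set $F(p)$ defined in Section 3.1 contains $c^*(p)$, and all its points are within $r$ of $c^*(p)$. The argument above then applies to any matroid, with $a_p=c^*(p)$ as a feasible choice.

Thus the algorithm succeeds for every $r\ge r^*$. Whenever it succeeds, its output has cost at most $2r$. It fails for $r=0$ because $k<n$. Binary search over the distinct values of $d$ finds a value $r$ at which it succeeds and at whose predecessor it fails. Then $r\le r^*$, and Lemma 2 shows that the output induces $\mathcal P^*$. Optimal centers are obtained as in Section 2.

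**Part (b).** Put $\delta=1/(2km)$ and $N=\lceil64km\ln(n+1)\rceil$. We replace $F(p)$ by a set with at most one point from each group. For the group $S_i$, start with $X=\{a\in S_i:d(p,a)\le r\}$ and repeat the following round.

1. If $X$ is empty, return no point.
2. Draw a list $L$ of $N$ independent uniform points from $X$.
3. While some $b\in S$ refutes at least $\delta N/2$ entries of $L$, delete all points refuted by $b$ from both $L$ and $X$.
4. If at least $N/2$ entries remain, return a uniformly random one.

By (R1), $c^*(p)$ is never deleted, so the call for its group returns a point. When a call returns a point, $c^*(p)$ refutes fewer than $\delta N/2$ of the at least $N/2$ remaining entries. By (R2), the returned point is farther than $r$ from $c^*(p)$ with probability at most $\delta$. A run makes at most $km$ calls. For $r\ge r^*$, all sets are therefore good with probability at least $1/2$.

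We next bound the time, for any $r$. A round takes time $O(nN)$. We tabulate which points refute which entries and update the counts as entries are deleted. Step 3 uses at most $2/\delta=4km$ points $b$, and each requires one scan of $X$.

Fix $X$ at the start of a round. Let $H$ be a fixed set of at most $4km$ points that together refute less than a quarter of $X$. By Hoeffding's inequality, they refute more than half of the list with probability at most $e^{-N/8}\le(n+1)^{-8km}$. There are at most $(n+1)^{4km}$ such sets. Hence, with probability at least $1/2$, the round either returns or deletes at least a quarter of $X$.

A call thus has $O(\log n)$ rounds in expectation, and all calls of a run take expected time $O(nk^2m^2\log^2n)$. This dominates the time for the matchings and for finding pivots.

Finally, perform binary search over $r\in\{0,\dots,\Delta\}$. Run the algorithm $O(\log(n\Delta))$ times for each tested value, and accept the value if any run succeeds. With probability at least $1-1/n$, every tested value $r\ge r^*$ is accepted. We conclude as in part (a). ∎

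### Proof of Lemma 3

We follow Balcan & Liang (2016). Call a ball with center $z$ *closed* if $d(p,z)<d(p,q)$ for all $p$ inside and all $q$ outside it. The *closure distance* of two disjoint sets is the least radius of a closed ball that contains both and is centered in one of them. Starting from singletons, repeatedly merge two sets of least closure distance. This takes polynomial time.

Let $A$ be a cluster with center $a$ and radius $R=\max_{p\in A}d(p,a)$, and let $b$ be another center. By (1), $R<d(a,b)/(\alpha-1)$. Again by (1), every $z\in A$ satisfies
$$d(z,b)>\frac{\alpha}{\alpha+1}\,d(a,b)\ge\frac{d(a,b)}{\alpha-1}>R,$$
where the middle inequality uses $\alpha\ge1+\sqrt2$. In the same way, every $z$ in the cluster of $b$ satisfies $d(z,a)>R$. So $A$ is the ball of radius $R$ around $a$, and it is closed by (2).

Assume inductively that every current set is contained in a cluster or is a union of clusters. Let $V\subsetneq A$ be a current set. There is another current set $V''\subset A$ with $a\in V\cup V''$, and its closure distance to $V$ is at most $R$.

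Now let $V'$ be a current set disjoint from $A$, and consider a closed ball containing $V\cup V'$ with center $z\in V\cup V'$. If $z\in V$, take any $q\in V'$. By (2), the ball contains $c^*(q)$, so its radius exceeds $R$. If $z\in V'$, the ball contains $a$ for the same reason, and again its radius exceeds $R$.

Hence $V$ can only be merged with a subset of $A$. This preserves the inductive assumption and shows that $A$ becomes a node. ∎

### Proof of Lemma 4

We use the weight-splitting theorem (Frank, 1981). It states that if $I$ is a common independent set of two matroids with maximum $w$-weight, then $w=w_1+w_2$ for functions such that $I$ has maximum $w_j$-weight among the independent sets of the $j$-th matroid, for $j=1,2$.

Apply it to the given matroid and to the partition matroid that allows one point per block. Optimality for $w_2$ gives $w_2(x)\le0$ for $x\in V_0$. It also gives $w_2(e)\ge\max\{0,w_2(x)\}$ for $e\in I$ and $x\in V_e$.

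We maintain an independent set $E\subseteq C\cup I$ and a point $x\in E\setminus I$ such that:

- $E-x$ is a selection that meets exactly the blocks met by $C$ other than $V_0$;
- $w(E)-w_2(x)\ge w(C)$.

Initially, $E=C$ and $x$ is the point of $C$ in $V_0$.

If $I+x$ is independent, then $w_1(x)\le0$, and $D=E-x$ has the required properties.

Otherwise $I+x$ contains a unique circuit, whose other elements span $x$. Since $E-x$ does not span $x$, one of these elements, say $e\in I$, is not spanned by $E-x$. Both $E'=E-x+e$ and $I-e+x$ are independent. The latter implies $w_1(e)\ge w_1(x)$, so
$$w(E')-w_2(e)\ge w(E)-w_2(x)\ge w(C).$$

If $E-x$ misses $V_e$, take $D=E'$. This is valid because $w_2(e)\ge0$ and $V_e\ne V_0$. Otherwise let $x'$ be the point of $E-x$ in $V_e$. Then $x'\ne e$, so $x'\notin I$, and $w_2(x')\le w_2(e)$. We continue with $(E',x')$. Each such step increases $|E\cap I|$, so the process ends. ∎

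### Proof of Lemma 5

Let $I$ be a selection of maximum weight, and suppose that it misses a block $V_0$ that is a cluster. Define
$$d'(p,x)=\begin{cases}d(p,x)&\text{if $p,x$ lie in different clusters},\\ \max\{d(p,x),\,\alpha\,d(p,V_x)\}&\text{if they lie in the same cluster and }x\in I,\\ \alpha\,d(p,x)&\text{if they lie in the same cluster and }x\notin I.\end{cases}$$
This is an $\alpha$-perturbation. For $p$ and $x$ in the same cluster, the definition of $g$ gives
$$\varphi_p\big(d'(p,x)\big)\ge\varphi_p\big(\alpha\,d(p,V_x)\big)+g(p,x),\quad\text{with equality if }x\in I.\tag{4}$$

Let $C$ be a fair set that is optimal under $d'$. By resilience, it has one point $c_A$ in each cluster $A$, and
$$d(p,c_A)\le d'(p,c_A)<d(p,c_B)\qquad\text{for }p\in A\text{ and every cluster }B\ne A.\tag{5}$$

**Step 1: a center in $C\setminus I$ is charged only by its own cluster.** We show that
$$\kappa(c_A)=\sum_{p\in A}g(p,c_A)\qquad\text{whenever }c_A\notin I.\tag{6}$$
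Let $q$ lie in a cluster $B\ne A$, and let $p$ be a point of $A$ closest to $q$. Put $t=d(p,q)$ and $u=d(p,c_A)$. Applying (5) to $p$ and then to $q$ gives
$$\alpha u<d(p,c_B)\le t+d(q,c_B)<t+d(q,c_A)\le2t+u.$$
Since $\alpha\ge1+\sqrt2$, it follows that
$$d(q,c_A)\le t+u\le\frac{\alpha+1}{\alpha-1}\,t\le\alpha t\le\alpha\,d(q,V_{c_A}).$$
Hence $g(q,c_A)=0$, which proves (6).

**Step 2: the competing solution.** The set $C$ is a selection, because every block lies in a cluster. Let $x_0=c_{V_0}$, and note that $x_0\notin I$. Let $D$ be the selection given by Lemma 4.

For each cluster $A\ne V_0$, the set $D$ has a point $y_A$ in the block of $c_A$. We call $A$ *moved* if $y_A\ne c_A$. In this case $y_A\in I$ and $c_A\notin I$. Besides these points, $D$ contains at most one point $e\in I$, which lies in a block $W$ that $C$ misses.

We bound the cost of $D$ under $d'$ by reassigning points in three stages.

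**Step 3: moved clusters.** Reassign every point of a moved cluster $A$ from $c_A$ to $y_A$. These two centers share a block. By (4), (6) and $g\ge0$, the cost increases by at most
$$\sum_{p\in A}g(p,y_A)-\kappa(c_A)\ \le\ w(c_A)-w(y_A)-\sum_{p\in V_0}g(p,y_A).\tag{7}$$

**Step 4: the new center.** If $e$ exists, let $A\ne V_0$ be the cluster containing $W$, and reassign the points of $W$ from $y_A$ to $e$. For $p\in W$, we have $d'(p,e)=d(p,e)$ and
$$d'(p,y_A)\ge\alpha\,d(p,V_{y_A})\ge\alpha\,d(p,S\setminus W).$$
So the cost increases by at most
$$\kappa(e)-\pi(W)=-w(e).\tag{8}$$

**Step 5: the cluster without a center.** Fix $p\in V_0$. Let $q$ be a closest point to $p$ outside $V_0$, and let $B$ be the cluster of $q$. Put
$$t=d(p,q),\qquad u=d(p,x_0),\qquad y=y_B.$$
We reassign $p$ from $x_0$ to $y$. Let $h_p=g(p,y)$ if $B$ is moved, and let $h_p=0$ otherwise. We claim that the increase in the cost of $p$ satisfies
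$$\varphi_p\big(d(p,y)\big)-\varphi_p(\alpha u)\ \le\ \varphi_p(\alpha t)-\varphi_p(u)+h_p.\tag{9}$$

In case (ii), we have $\gamma\le\alpha$. By (3), $d(p,y)\le\gamma t\le\alpha t$, and (9) follows.

In case (i), we have $\gamma=\alpha(\alpha-1)$. By (5),
$$d'(q,c_B)<d(q,x_0)\le t+u.$$
There are three possibilities.

- *$B$ is moved and $q\in V_y$.* Then $d(p,V_y)=t$, so $\varphi_p(d(p,y))\le\varphi_p(\alpha t)+g(p,y)$. This implies (9).
- *$B$ is moved and $q\notin V_y$.* Then $c_B\notin I$, so $\alpha\,d(q,c_B)<t+u$. The block $V_y$ is narrow and contains $c_B$. Hence $d(q,y)\le\gamma\,d(q,c_B)\le(\alpha-1)(t+u)$.
- *$B$ is not moved.* Then $d(q,y)\le t+u\le(\alpha-1)(t+u)$.

In the last two cases,
$$d(p,y)-\alpha u\le t+(\alpha-1)(t+u)-\alpha u=\alpha t-u.$$
Since $\varphi_p$ is linear, this proves (9).

By (6), $\kappa(x_0)=\sum_{p\in V_0}\varphi_p(d(p,x_0))$. Summing (9) over $V_0$ therefore shows that this stage increases the cost by at most
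$$w(x_0)+\sum_{p\in V_0}h_p.\tag{10}$$

**Step 6: conclusion.** Add (7) over all moved clusters, (8) if $e$ exists, and (10). Each nonzero $h_p$ is canceled by a term in (7). The total increase is thus at most $w(C)-w(D)\le0$.

If $D$ is a base, it is optimal under $d'$ and has no point in the cluster $V_0$, contrary to resilience. If $D$ is not a base, extend it to one. Every added center reduces its own cost from a positive value to zero. The resulting base is strictly better than $C$, which is also a contradiction. ∎

### Proof of Theorem 2

Run Algorithm 2 with $\alpha=1+\sqrt2$ for part (a), and with $\alpha=2.77$ for part (b). We show that every block is always contained in a cluster. This holds for the initial singletons.

In each iteration, the chosen block $V$ is not a cluster. This follows from (3) if $V$ is not narrow, and from Lemma 5 otherwise. So $V$ is a proper subset of a cluster. By Lemma 3 that cluster is a node of the tree, and hence it contains the parent of $V$. The merge therefore preserves the invariant.

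Every merge reduces the number of blocks. After at most $n-k$ iterations, $\mathcal B$ is a refinement of $\mathcal P^*$ with at most $k$ parts, so $\mathcal B=\mathcal P^*$. Each iteration takes polynomial time. Optimal centers are obtained as in Section 2. ∎

### Proof of Theorem 3

For $\alpha=6$, we have $\gamma=37/25<3/2$.

**Every cluster is a node.** Suppose that a node $U$ with budget $h$ is a union of $\ell$ clusters, where $2\le\ell\le h$. We show by induction that every piece removed from $R$ is a union of clusters.

If this holds for the earlier pieces, the cluster $A$ of $u$ lies in $R$. By (3), every point outside $A$ is more than twice as far from $u$ as every point of $A$. So $A$ qualifies as a piece, and the chosen piece $V$ contains it. Suppose that $V$ meets another cluster $B$. By (3), all points of $B$ are within $\gamma\rho\le2\rho$ of $u$. Since $s_V>2\rho$, they all lie in $V$.

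Thus $U$ is split into $j\le\ell$ pieces. Each contains at most $\ell-j+1\le h-j+1$ clusters. By induction from the root, every cluster is a node, and every leaf is contained in a cluster.

**Nodes are separated.** Every node $V$ other than the root satisfies
$$\operatorname{diam}(V)\le s_V\qquad\text{and}\qquad d(p,q)\ge s_V/2\quad\text{for }p\in V,\ q\notin V.\tag{11}$$
Let $U$ be the parent of $V$. The first inequality, and the second for $q\in U$, follow from $s_V>2\rho$. For $q\notin U$, induction gives $d(p,q)\ge s_U/2\ge\operatorname{diam}(U)/2\ge s_V/2$. In particular, $d(q,x)\le3\,d(q,V)$ for $x\in V$ and $q\notin V$.

**The estimates are accurate.** By the triangle inequality, a uniform point $o\in V$ satisfies $\mathbb E\,\sigma_V(o)\le2\min_{x\in V}\sigma_V(x)$. By Markov's inequality, $\sigma_V(o)$ exceeds $5/2$ times this minimum with probability at most $4/5$.

There are fewer than $2n$ nodes. With $O(\log n)$ samples per node, all $o_V$ are therefore within a factor $5/2$ of optimal with probability at least $1-1/n$. Assume that this event occurs. Since $|V|\,d(o_V,x)\le\sigma_V(o_V)+\sigma_V(x)$, every point $x$ of a block $V$ satisfies
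$$\sigma_V(x)\le\kappa(x)\le2\sigma_V(o_V)+\sigma_V(x)\le6\,\sigma_V(x).\tag{12}$$

**A missed block is not a cluster.** Assume that every block lies in a cluster, and that $I$ misses a chosen block $V_0$ that is a cluster. Reset $w$ to zero on the blocks that were not chosen. Then $I$ has maximum weight among all selections. Define
$$d'(p,x)=\begin{cases}d(p,x)\,\kappa(x)/\sigma_{V_x}(x)&\text{if }p\in V_x,\ p\ne x,\\ 6\,d(p,V_x)&\text{if $p\notin V_x$ lies in the cluster of $x$},\\ d(p,x)&\text{otherwise}.\end{cases}$$
By (11) and (12), this is a $6$-perturbation. Under it, serving $V_x$ from $x$ costs exactly $\kappa(x)$.

Let $C$ be optimal under $d'$, and obtain $D$, $x_0$, $y_A$, $e$ and $W$ as in Step 2 of the proof of Lemma 5. All changes take place in chosen blocks. We again reassign points in three stages.

- In a moved cluster $A$, points outside the block of $c_A$ are equally far from $c_A$ and $y_A$ under $d'$. The cost changes by $\kappa(y_A)-\kappa(c_A)=w(c_A)-w(y_A)$.
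- If $e$ exists, each point of $W$ pays at least $3s_W$ before it is reassigned, by (11). Reassigning $W$ to $e$ increases the cost by at most $\kappa(e)-\pi(W)=-w(e)$.
- Let $u$ be the point from which $V_0$ was grown, and put $s=s_{V_0}$. Choose $q\notin V_0$ with $d(u,q)=s$, and let $B$ be its cluster. By (3), every $p\in V_0$ has $d(p,y_B)\le s/2+\gamma s\le3s$. Reassigning $V_0$ to $y_B$ increases the cost by at most $\pi(V_0)-\kappa(x_0)=w(x_0)$.

The total is at most $w(C)-w(D)\le0$, and we reach the same contradiction as in Lemma 5. As in the proof of Theorem 2, the algorithm ends with $\mathcal B=\mathcal P^*$. A fair set with one point in each cluster exists and can be found by matching. By (3), any such set induces $\mathcal P^*$.

**Running time.** One piece of $U$ is found by sorting in time $O(|U|\log n)$. Along a path from the root, the numbers $j$ of children satisfy $j\ge2$ and $\sum(j-1)\le k-1$. The leaf adds at most $k$ further attempts. Each point thus takes part in $O(k)$ sorts, and the tree is built in time $O(nk\log n)$. The tree has at most $k$ levels. The same time therefore suffices to compute all $o_V$, all weights, and the best point of each group in each node.

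Each iteration solves a weighted bipartite assignment problem between at most $2k$ blocks and $m$ groups of total capacity $k$. At most $k$ shortest-path augmentations solve it in time $O(k^2(m+\log n))$.

An iteration with $2k$ chosen blocks permanently removes at least $k$ nodes from $\mathcal B$, so there are $O(n/k)$ such iterations. Every other iteration has $k<|\mathcal B|<2k$ and reduces $|\mathcal B|$, so there are at most $k$ of them. The total time is $O\big((nk+k^3)(m+\log n)\big)$. ∎
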